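# One Lemma for Two Theorems: A Short Proof of the Asymptotic Theory of Local Linear Complete-Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Simar and Zelenyuk (2013) propose a local linear estimator in which each category of a discrete regressor has its own bandwidth. For one continuous and one binary regressor, they state a central limit theorem and an expansion of the cross-validation criterion. We derive both results, in corrected form, from one elementary lemma about the weights of the estimator at a single point. No uniform convergence theorem, martingale or higher-order U-statistic is used. The results concern interior points and deterministic bandwidths, and the ratio of the two continuous bandwidths is unrestricted. Corrections are needed because the printed statements are false. A ratio of densities is missing from the bias, centering at the leading bias term requires $nh^5=O(1)$, and an unconditional moment assumption yields normality at almost every point rather than at every point. A counterexample is given for each of these.

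**Keywords:** Discrete regressors, Local linear smoothing, Cross-validation, Asymptotic normality, Linear smoothers

**JEL Classification:** C13, C14

## 1 Introduction

Local linear fitting is a standard tool of nonparametric regression, with a theory developed by Fan (1992), Ruppert and Wand (1994) and Fan and Gijbels (1996), among others. Building on Aitchison and Aitken (1976), Racine and Li (2004) and Li and Racine (2004) accommodate discrete regressors by giving a reduced weight to observations from other categories. Li, Simar and Zelenyuk (2013), henceforth LSZ, observe that a continuous bandwidth shared by all categories can perform poorly, and they let it depend on the category. They support this "complete-smoothing" method with two results: asymptotic normality (their Theorem 3.1) and an expansion of the cross-validation (CV) criterion (their Theorem 3.2). A journal version appeared as Li, Simar and Zelenyuk (2016). We have not compared its statements with those of the 2013 text, to which all our comments refer.

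The usual route to the CV expansion, taken by Li and Racine (2004) and by LSZ, approximates the random denominator of the estimator uniformly and then analyzes multiple kernel sums. LSZ use the uniform convergence theorem of Mack and Silverman (1982), a martingale bound for double sums, a lemma for triple sums, and further calculations which are not displayed.

In this paper we show that none of this is needed. The proof rests on two observations. First, the CV criterion evaluates the estimator at only $n$ points, and each point is independent of the sample used there. A lemma about the weights at one fixed point, which already gives the central limit theorem, therefore covers all $n$ points by a union bound. The lemma does not involve the errors, so it needs only a two-line exponential inequality for bounded variables. Second, the matrix of leave-one-out weights has zero diagonal and bounded row and column sums. Given the regressors, the criterion is a quadratic form in the errors, and one bound on the norm of this matrix replaces the analysis of the multiple sums. Most of the saving is in the CV expansion, and the central limit theorem becomes a short corollary of the same lemma.

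The ingredients are classical. Conditioning on the regressors follows Fan (1992) and Ruppert and Wand (1994). Working with bounds on the weights and their reproduction of linear functions follows the treatment in Tsybakov (2009, Section 1.6). The view of CV as a quadratic form with a norm-bounded smoother matrix comes from Li (1987) and Andrews (1991), who study the optimality of the selected estimator. The norm bound is Schur's test, and the exponential inequality is Bernstein's argument. Our contribution is to combine these into a short and complete proof for a random design with two unrelated bandwidths, and to correct the statements.

Section 2 defines the estimator; Section 3 states the two theorems and compares them with the printed ones; Section 4 gives the counterexamples and Section 5 concludes. The assumptions, the proofs of the theorems and the lemma are in Appendices A, B and C.

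## 2 Local Linear Complete-Smoothing

Consider the model
$$Y_j=m(Z_j)+\varepsilon_j,\qquad \mathrm E(\varepsilon_j\mid Z_j)=0,\qquad \mathrm{Var}(\varepsilon_j\mid Z_j)=\sigma^2(Z_j),\qquad j=1,\dots,n,$$
where $Z_j=(X_j,D_j)$, $X_j$ is real with support $\mathcal X$, and $D_j\in\{1,2\}$. We call $(Z_1,\dots,Z_n)$ the design. Let $p_k=P(D=k)\in(0,1)$, let $f_k$ be the density of $X$ given $D=k$, and write $g_k=p_kf_k$, $m_k=m(\cdot,k)$ and $\sigma_k^2=\sigma^2(\cdot,k)$. Our $X$, $D$ and $h_k$ correspond to $Z^c$, $Z^d$ and $h(k)$ in LSZ.

Given a kernel $K$, bandwidths $h_1,h_2,\lambda$ and a point $z=(x,k)$, put
$$\kappa_j(x)=\frac1{nh_{D_j}}K\Big(\frac{X_j-x}{h_{D_j}}\Big),\qquad w_j=\lambda^{I\{D_j\ne k\}}\kappa_j(x),\qquad u_j=\frac{X_j-x}{h_k},$$
with $0^0=1$. The complete-smoothing estimator $\widetilde m(z)$ is the intercept $\alpha$ obtained by minimizing $\sum_jw_j(Y_j-\alpha-\beta u_j)^2$. With $s_q=\sum_jw_ju_j^q$, the normal equations give
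$$\widetilde m(z)=\sum_jW_jY_j,\qquad W_j=w_j\,\frac{s_2-s_1u_j}{s_0s_2-s_1^2}, \tag{2.1}$$
and hence
$$\sum_jW_j=1,\qquad \sum_jW_ju_j=0. \tag{2.2}$$
If the denominator vanishes, we set $W_j=0$. This convention is immaterial, since all the denominators we use are positive with probability tending to one. Given the design, the bias and variance of $\widetilde m(z)$ are
$$B(z)=\sum_jW_jm(Z_j)-m(z),\qquad V(z)=\sum_jW_j^2\sigma^2(Z_j).$$

Let $\widetilde m_{(-i)}$ be the estimator computed without observation $i$. As in LSZ, $M$ is a weight function which trims the boundary. Precisely, $M(x,k)$ is measurable, nonnegative and bounded, and it vanishes for $x$ outside a compact subset $S_0$ of the interior of $\mathcal X$. Define
$$\mathrm{CV}=\sum_i\big[Y_i-\widetilde m_{(-i)}(Z_i)\big]^2M(Z_i),\qquad \mathrm{MSE}=\sum_i\big[m(Z_i)-\widetilde m_{(-i)}(Z_i)\big]^2M(Z_i).$$

## 3 Asymptotic Theory

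Let $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2(u)\,du$, and let $k'=3-k$ denote the other category. The leading bias and the asymptotic variance are
$$b(x,k)=\frac12\mu_2m_k''(x)h_k^2+\lambda\,\frac{g_{k'}(x)}{g_k(x)}\big[m_{k'}(x)-m_k(x)\big],\qquad v(x,k)=\frac{\nu_0\sigma_k^2(x)}{g_k(x)}. \tag{3.1}$$
With $\delta$ as in Assumption 1, consider the condition
$$\mathrm E\big[|\varepsilon|^{2+\delta}I\{|X-x|\le t\}\big]=O(t)\quad\text{as }t\downarrow0. \tag{3.2}$$
Under Assumptions 1 and 3 it holds automatically at almost every $x$, by Lebesgue's differentiation theorem. It holds at every $x$ if $\mathrm E(|\varepsilon|^{2+\delta}\mid Z)$ is bounded.

**THEOREM 3.1.** *Let Assumptions 1–4 in Appendix A hold, and let $z=(x,k)$ with $x$ interior to $\mathcal X$. Suppose that either (3.2) or Assumption 4′ holds. Then*
$$\sqrt{nh_k}\,\big[\widetilde m(z)-m(z)-B(z)\big]\xrightarrow{d}\mathrm N[0,v(z)],\qquad B(z)=b(z)+o_P\big(h_k^2+(nh_k)^{-1/2}\big). \tag{3.3}$$
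*In particular, if $nh_k^5=O(1)$, then*
$$\sqrt{nh_k}\,\big[\widetilde m(z)-m(z)-b(z)\big]\xrightarrow{d}\mathrm N[0,v(z)]. \tag{3.4}$$

We now turn to the CV criterion. Define
$$\Phi=\sum_{k=1}^2\Big\{n\int b^2(x,k)M(x,k)g_k(x)\,dx+\frac{\nu_0}{h_k}\int\sigma_k^2(x)M(x,k)\,dx\Big\},\qquad a_n=\sum_{k=1}^2\Big(nh_k^4+\frac1{h_k}\Big).$$
The sequence $a_n$ collects the orders of the terms of $\Phi$, and we read the "smaller order" remainder of LSZ as $o_P(a_n)$.

**THEOREM 3.2.** *Let Assumptions 1–4 and 4′ hold, and let $M$ be as in Section 2. Then*
$$\mathrm{CV}=\sum_i\varepsilon_i^2M(Z_i)+\Phi+o_P(a_n),\qquad \mathrm{MSE}=\Phi+o_P(a_n). \tag{3.5}$$

The second expansion in (3.5) is equation (3.7) of LSZ. The restriction to interior points is implicit in their paper, whose equation (B.2) uses the full moments of $K$. Otherwise our statements differ from theirs in three respects.

1. LSZ have $p_{k'}/p_k$ in place of $g_{k'}(x)/g_k(x)$, both in $b$ and in $\Phi$. The cause is their equation (B.7), where an average over the second group is computed with the density of the first. The formulas agree when $f_1=f_2$, as in their simulations. The density ratio is familiar from the local constant case (Hall et al., 2007).
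2. LSZ state (3.4) without requiring $nh_k^5=O(1)$. For larger bandwidths it must be replaced by (3.3).
3. LSZ state their Theorem 3.1 with neither (3.2) nor Assumption 4′. It can then fail on a null set of points.

## 4 Counterexamples

In this section we show that each correction is necessary. Unless stated otherwise, $\mathcal X=[-1,1]$, $p_1=p_2=1/2$, $f_1=f_2=1/2$, $m=0$, $h_1=h_2=h$ and $\lambda=0$. The kernel is supported on $[-1,1]$, and the errors are standard normal and independent of the design. The examples are not used in the proofs.

**Example 1: unequal design densities**

Take $f_2(x)=(2+x)/4$, $m_2=1$, $h=n^{-1/5}$ and $\lambda=n^{-2/5}$, so that all the assumptions hold. Then $b(x,1)=\lambda(1+x/2)$, whereas the printed bias is $\lambda$. Since $\lambda\sqrt{nh}=1$, (3.4) shows that the statistic with the printed centering has a normal limit with mean $x/2$.

For $M(x,k)=I\{k=1,\ 0\le x\le1/2\}$, our $\Phi$ exceeds the printed one by $\frac14n^{1/5}\int_0^{1/2}(x+x^2/4)\,dx$, while $a_n=4n^{1/5}$. Thus both printed theorems fail.

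**Example 2: large bandwidths**

Let $h$ be any sequence allowed by Assumption 4 for which $nh^5$ is unbounded. Pass to a subsequence along which $h$ strictly decreases and $nh^5$ increases to infinity. Put $c=\sqrt{\mu_2/2}$. By interpolation, choose a continuous nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(ch/2)=(nh^5)^{-1/4}$ along the subsequence. Define $m_1$ by $m_1(0)=m_1'(0)=0$ and $m_1''(x)=\omega(|x|)$. Then $b(0,1)=0$, $m_1\ge0$, and
$$m_1(x)\ge\tfrac18c^2h^2(nh^5)^{-1/4}\qquad\text{for }|x|\ge ch.$$
By (C.4) and (C.5) below, with probability tending to one the weights at $z=(0,1)$ are nonnegative and satisfy $\sum_jW_ju_j^2=2c^2+o(1)$. They vanish for $|u_j|>1$, so
$$\sum_jW_jI\{|u_j|\ge c\}\ge\sum_jW_j(u_j^2-c^2)=c^2+o(1).$$
Hence $\sqrt{nh}\,B(0,1)\ge[c^4/8+o(1)](nh^5)^{1/4}\to\infty$. In view of (3.3), conclusion (3.4) fails.

**Example 3: an exceptional point**

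Given $Z=(x,k)$ with $x\neq0$, let $\varepsilon=\pm|x|^{-1/2}$ with probability $|x|/2$ each, and let $\varepsilon=0$ otherwise. Then $\sigma^2\equiv1$ and $\mathrm E|\varepsilon|^3=2$. With $h=n^{-2/3}$, Assumptions 1–4 hold and $nh^5\to0$. The probability that some observation has both $|X_j|\le h$ and $\varepsilon_j\ne0$ is at most $nh^2/2\to0$. Therefore $\widetilde m(0,1)=0$ with probability tending to one, although $v(0,1)>0$.

## 5 Conclusion

Once corrected, both asymptotic results for complete-smoothing follow from a description of the weights at one interior point. The argument uses no Lipschitz condition on the kernel, although the uniform convergence lemma quoted by LSZ requires one. Like the two theorems of LSZ, our results concern deterministic bandwidth sequences. Conclusions about the minimizer of the CV criterion need uniformity in the bandwidths, which we do not address.

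## A Assumptions

The following conditions are those of LSZ, in our notation.

**ASSUMPTION 1.** The pairs $(Y_j,Z_j)$ are i.i.d., and $\mathrm E|\varepsilon|^{2+\delta}<\infty$ for some $\delta>0$.

**ASSUMPTION 2.** The kernel $K$ is a compactly supported, continuous, symmetric probability density.

**ASSUMPTION 3.** The support $\mathcal X$ is compact. On $\mathcal X$, the functions $m_k$, $\sigma_k^2$ and $f_k$ are twice continuously differentiable, and $f_k$ is bounded above and away from zero, for $k=1,2$.

**ASSUMPTION 4.** The bandwidths are deterministic, with $h_1\vee h_2\to0$, $n(h_1\wedge h_2)\to\infty$ and $0\le\lambda=O(h_1^2\wedge h_2^2)$.

**ASSUMPTION 4′.** For some $\epsilon<(1+\delta)/(2+\delta)$, we have $n^{2\epsilon-1}(h_1\wedge h_2)\to\infty$.

Since $2\epsilon-1<\delta/(2+\delta)$, Assumption 4′ implies
$$n^{\delta/(2+\delta)}(h_1\wedge h_2)\to\infty. \tag{A.1}$$
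We use it only in this form.

## B Proofs of the Asymptotic Results

Both proofs use Lemma C.1, which is proved from first principles in Appendix C. Throughout, $n$ is large, $C$ is a nonrandom constant which may change from line to line, and
$$r_k=h_k+(nh_k)^{-1/4}.$$
Thus $r_k^2$ has the order of $h_k^2+(nh_k)^{-1/2}$, and $r_k^4\le8a_n/n$. Given the design, the errors are independent and centered, with bounded variances.

**Proof of Theorem 3.1.** We work on the event of Lemma C.1, whose probability tends to one. The expansion of $B(z)$ is (C.2). The normalized statistic in (3.3) equals $\sqrt{nh_k}\sum_jW_j\varepsilon_j$, and its conditional variance tends to $v(z)$ by (C.3).

Let $\tau_j=\mathrm E(|\varepsilon_j|^{2+\delta}\mid Z_j)$. By (C.1), $\max_j|W_j|\le C/(nh_k)$, so the conditional Lyapunov sum satisfies
$$L_n=(nh_k)^{1+\delta/2}\sum_j|W_j|^{2+\delta}\tau_j\le C(nh_k)^{-\delta/2}\sum_j|W_j|\tau_j.$$
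Under (3.2), the last sum is at most $C\sum_j\kappa_j(x)\tau_j$, which has bounded expectation, so $L_n=o_P(1)$. Under Assumption 4′, it is at most $C(nh_k)^{-1}\sum_j\tau_j=O_P(1/h_k)$, so $L_n=O_P(n^{-\delta/2}h_k^{-1-\delta/2})=o_P(1)$ by (A.1).

Apply Lyapunov's central limit theorem conditionally on the design, along subsequences on which these limits hold almost surely. It shows that the conditional characteristic function converges in probability to that of $\mathrm N[0,v(z)]$. Taking expectations proves (3.3). If $nh_k^5=O(1)$, then $\sqrt{nh_k}\,[B(z)-b(z)]=o_P(1)$, which gives (3.4). ∎

**Proof of Theorem 3.2.** Let $S$ be a compact neighborhood of $S_0$ in the interior of $\mathcal X$. For each $i$ with $X_i\in S$, apply Lemma C.1 at $z=Z_i$ to the sample without observation $i$. That sample is independent of $Z_i$. Hence all these applications succeed on an event $G$, determined by the design, with
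$$P(G^c)\le Cn\exp\{-[n(h_1\wedge h_2)]^{1/4}\}\to0$$
by (A.1). We work on $G$.

*The weight matrix.* If $X_i\in S_0$, let row $i$ of the $n\times n$ matrix $\mathbf W$ contain the weights of $\widetilde m_{(-i)}(Z_i)$, with $W_{ii}=0$, and let $B_i$ and $V_i$ be the corresponding bias and variance. Otherwise set the row, $B_i$ and $V_i$ to zero.

By (C.1), $|W_{ij}|\le Ca_n/n$ and $\sum_j|W_{ij}|\le C$. If column $j$ is nonzero, then $X_j$ is within $C(h_1\vee h_2)$ of $S_0$, so $X_j\in S$. Since $K$ is symmetric, $\kappa_j(X_i)=\kappa_i(X_j)$ when $D_i=D_j$. Using (C.1) first at the points $Z_i$ and then at $Z_j$, we obtain
$$\sum_i|W_{ij}|\le C\sum_{i\ne j}\kappa_i(X_j)+n\cdot\frac Cn\le C.$$
By the Cauchy–Schwarz inequality, $\|\mathbf Wy\|^2\le C\sum_{i,j}|W_{ij}|y_j^2\le C\|y\|^2$ for every vector $y$. Writing $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, we therefore have
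$$\|\mathbf W\|_{op}\le C,\qquad \max_j\sum_iW_{ij}^2\le Ca_n/n,\qquad \|\mathbf W\|_F^2\le Ca_n. \tag{B.1}$$

*The quadratic form.* Let $\mathbf M=\mathrm{diag}(M(Z_i))$, $\mathbf B=(B_i)$ and $\boldsymbol\varepsilon=(\varepsilon_i)$. For $\theta\in\{0,1\}$, put $\mathbf A=\mathbf W^\top\mathbf M\mathbf W-\theta(\mathbf M\mathbf W+\mathbf W^\top\mathbf M)$ and
$$Q=\mathbf B^\top\mathbf M\mathbf B+2\mathbf B^\top\mathbf M(\mathbf W-\theta\mathbf I)\boldsymbol\varepsilon+\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon. \tag{B.2}$$
For $X_i\in S_0$, the estimation error at $Z_i$ is $(\mathbf B+\mathbf W\boldsymbol\varepsilon)_i$. Thus $Q=\mathrm{MSE}$ when $\theta=0$, and $Q=\mathrm{CV}-\sum_i\varepsilon_i^2M(Z_i)$ when $\theta=1$. We must show that $Q=\Phi+o_P(a_n)$. From $W_{jj}=0$, (B.1) and (C.2),
$$0\le A_{jj}=\sum_iM(Z_i)W_{ij}^2\le Ca_n/n,\qquad \|\mathbf A\|_F^2\le C\|\mathbf W\|_F^2\le Ca_n,\qquad \|\mathbf B\|^2\le Ca_n. \tag{B.3}$$

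*Its mean.* By (C.2) and (C.3), the conditional mean of $Q$ is
$$\sum_iM(Z_i)(B_i^2+V_i)=\sum_iM(Z_i)\Big[b^2(Z_i)+\frac{v(Z_i)}{nh_{D_i}}\Big]+o(a_n).$$
The sum on the right has expectation exactly $\Phi$, and its terms are i.i.d. and bounded by $Ca_n/n$. It is therefore $\Phi+O_P(a_n/\sqrt n)$.

*Its fluctuation.* By (B.1) and (B.3), the linear term in (B.2) has conditional variance at most $C\|\mathbf B\|^2\le Ca_n$. The off-diagonal part $\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j$ has conditional variance $2\sum_{i\ne j}A_{ij}^2\sigma^2(Z_i)\sigma^2(Z_j)\le Ca_n$. Both are centered, so both are $O_P(\sqrt{a_n})=o_P(a_n)$, as $a_n\to\infty$.

There remains $T=\sum_jA_{jj}[\varepsilon_j^2-\sigma^2(Z_j)]$. Split $\varepsilon_j^2$ according to whether it exceeds $n^{1/4}$, and center each part conditionally on $Z_j$. Bound the sum of the small parts by its standard deviation and the sum of the large parts by the triangle inequality. By (B.3),
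$$\mathrm E\big[|T|\,I_G\big]\le Ca_n\Big(n^{-1/4}+\mathrm E\big[\varepsilon^2I\{\varepsilon^2>n^{1/4}\}\big]\Big)=o(a_n).$$
This proves (3.5). ∎

## C The Auxiliary Lemma

In this appendix, every $O(\cdot)$ and $o(\cdot)$ term has a nonrandom bound which is uniform in $j$ and in $x\in S$.

**LEMMA C.1.** *Let Assumptions 1–4 hold, and let $S$ be a compact subset of the interior of $\mathcal X$. For all large $n$ and each $z=(x,k)$ with $x\in S$, there is an event, determined by the design and of probability at least $1-C\exp\{-[n(h_1\wedge h_2)]^{1/4}\}$, on which $s_0s_2>s_1^2$ and*
$$\sum_j\kappa_j(x)\le C,\qquad |W_j|\le C\kappa_j(x)\ \text{ for all }j,\qquad |W_j|\le C/n\ \text{ if }D_j\ne k, \tag{C.1}$$
$$B(z)=b(z)+o(r_k^2)=O(r_k^2), \tag{C.2}$$
$$nh_kV(z)=v(z)+o(1). \tag{C.3}$$
*The same is true if one observation is removed from the sample.*

**Proof of Lemma C.1.** By symmetry take $k=1$, and write $\kappa_j=\kappa_j(x)$.

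*The event.* Let $l\in\{1,2\}$, let $\phi(u)$ be one of $K(u)$, $uK(u)$, $u^2K(u)$ and $K^2(u)$, and put $\xi_j=\phi((X_j-x)/h_l)I\{D_j=l\}$. These variables are bounded, and $\mathrm E\xi_j^2\le Ch_l$. Since $g_l$ is Lipschitz near $S$, we have $\mathrm E\xi_j=h_l[g_l(x)\int\phi+O(h_l)]$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$\mathrm E\exp\Big\{\pm(nh_l)^{-1/2}\sum_j(\xi_j-\mathrm E\xi_j)\Big\}\le(1+C/n)^n\le e^C.$$
By Markov's inequality, with the stated probability $|\sum_j(\xi_j-\mathrm E\xi_j)|\le(nh_l)^{3/4}$ for all eight choices of $(l,\phi)$. On this event,
$$\frac1{nh_l}\sum_{j:D_j=l}\phi\Big(\frac{X_j-x}{h_l}\Big)=g_l(x)\int\phi+O(r_l). \tag{C.4}$$
With $n-1$ observations the same exponential bound holds and the mean of the left side changes by $O(1/n)$, so (C.4) remains valid. The rest of the proof is deterministic. Taking $\phi=K$ gives $\sum_j\kappa_j\le C$. From now on we consider only indices with $\kappa_j\ne0$, for which $|X_j-x|\le Ch_{D_j}$.

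*The weights.* In group 1, $|u_j|\le C$. In group 2, $|u_j|\le Ch_2/h_1$ and the $w_j$ sum to $O(\lambda)=O(h_1^2)$. Hence group 2 contributes $O(h_1^2)$, $O(h_1h_2)$ and $O(h_2^2)$ to $s_0$, $s_1$ and $s_2$, respectively. By (C.4) with $l=1$,
$$s_0=g_1(x)+o(1),\qquad s_1=O(r_1),\qquad s_2=\mu_2g_1(x)+o(1).$$
Thus $s_0s_2-s_1^2$ is bounded away from zero, and (2.1) gives $W_j=w_j[1/g_1(x)+o(1)+O(r_1|u_j|)]$. That is,
$$W_j=\frac{\kappa_j}{g_1(x)}\times\begin{cases}1+o(1),&D_j=1,\\ \lambda+o(\lambda)+O(r_1h_1h_2),&D_j=2.\end{cases} \tag{C.5}$$
By Assumption 4, the factor in the second case is both $\lambda+o(r_1^2)$ and $O(h_1h_2)$. Since $\kappa_j\le C/(nh_2)$ in group 2, (C.1) follows.

*The bias.* By (2.2), we may subtract the tangent line of $m_1$ at $x$. Thus $B(z)=\sum_jW_j\rho_j$, where, by Taylor's theorem and uniform continuity,
$$\rho_j=m(Z_j)-m_1(x)-m_1'(x)(X_j-x)=\begin{cases}\frac12m_1''(x)h_1^2u_j^2+o(h_1^2),&D_j=1,\\ m_2(x)-m_1(x)+o(1),&D_j=2.\end{cases}$$
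By (C.4) and (C.5), group 1 contributes $\frac12\mu_2m_1''(x)h_1^2+o(h_1^2)$, and group 2 contributes $\lambda g_2(x)[m_2(x)-m_1(x)]/g_1(x)+o(r_1^2)$. This is (C.2).

*The variance.* By (C.5), the continuity of $\sigma_1^2$, and (C.4) with $\phi=K^2$, group 1 contributes $\nu_0\sigma_1^2(x)/g_1(x)+o(1)$ to $nh_1V(z)$. By (C.1), group 2 contributes at most $nh_1\cdot n\cdot C/n^2=Ch_1$. This is (C.3). ∎
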